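\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,bm,enumerate,cite}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{asmp}{Assumption}
\newtheorem{remark}{Remark}
\newcommand*{\QEDB}{\hfill\ensuremath{\square}}
\newcommand*{\QEDA}{\hfill\ensuremath{\blacksquare}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ba}{\bm{\alpha}}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{On Lie-Bracket Extremum Seeking under Permanent Sign Spoofing:\\ A Volume Law for Costs with a Single Critical Point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lie-bracket extremum seeking tolerates unknown control directions, but reversing the sign of the measured cost turns its descent into ascent. Guarantees under sign spoofing have therefore limited the fraction of time under attack. We remove this limit in every dimension $n\geq2$. The cost is smooth and radially unbounded, has a single critical point, and need not be convex. The plant is an integrator whose invertible input matrix and sensor map are unknown and switch among finitely many modes with an average dwell time. Each sensor map is either smooth with a nonvanishing derivative of either sign, or constant, and the constant maps are active for a fraction of time less than one. We construct a memoryless feedback under which the volume of the current sublevel set of the cost decays at a prescribed exponential rate while the sensor map is not constant. This law holds semi-globally, for all time, up to an arbitrarily small error. The rate is independent of the cost, the sensor and the actuator, although the required gains are not. In the plane, a two-term speed command achieves the same for a unicycle. Conversely, a deterministic seeker that avoids overshoot on all these costs under both signs must sweep an entire level sphere before descending from it. For $n=1$ it cannot descend at all.
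\end{abstract}

\section{Introduction}
Extremum seeking (ES) steers a plant toward the optimizer of a cost that can be measured but is otherwise unknown \cite{KW}. In the Lie-bracket approach \cite{Durr,SK14}, fast oscillations of large amplitude make the plant follow an average system, usually a gradient flow. An unknown input matrix enters this flow quadratically, so the sign of the control direction is irrelevant \cite{SK13}. The measurement enters linearly. A sensor that reports $-J$ in place of $J$ therefore makes the plant climb the cost.

Abdelgalil and Poveda \cite{AP} extended Lie-bracket averaging to hybrid systems and applied it to a seeker whose sensor switches among the readings $J$, $0$ and $-J$. For strongly convex costs, they proved semi-global practical stability when the last two readings are active for a sufficiently small fraction of time \cite[Prop.~2]{AP}. In their synchronization result, reversed control directions require no such activation bound \cite[Prop.~1]{AP}. This contrast raises a question: \emph{can a Lie-bracket law be made as indifferent to the sign of its sensor as it is to the sign of its actuator?}

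Related work does not answer it. Gradient deception is treated in \cite{Galarza}, again under an activation bound. Lost measurements are treated in \cite{Labar22,Teixeira}. The recent scheme of \cite{Teixeira} tolerates any denial-of-service fraction below one, but for quadratic maps whose Hessian has a known sign. The hybrid laws of \cite{AP2} allow switching control directions and assume a faithful sensor. An unknown Hessian sign can be identified with a monitoring function \cite{Dibo}. Newton-based ES \cite{Ghaffari,Labar19,Todorovski} follows a direction that is unchanged by $J\mapsto-J$ and has an assignable rate, but it uses dynamic estimators and relies on a definite Hessian. Brackets of higher order give exponential rates at flat minima \cite{GE}. All these methods act on local derivatives of the cost. Without convexity, local derivatives cannot tell the inside of a level set from its outside once the sign is unknown.

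We answer the question for costs that are smooth, radially unbounded and have a single critical point, and for plants $\dot x=B_qu$ with finitely many modes and an average dwell time. The contributions are as follows.

(a) For $n\geq2$ we construct a memoryless feedback with the following property. Suppose that each sensor map has a nonvanishing derivative or is constant, and that the constant ones are active for a fraction of time below one. Then the volume $V(x)$ of the sublevel set through $x$ obeys $\dot V=-\lambda V$ in every nonconstant mode and $\dot V=0$ in the others, in a semi-global practical sense (Theorem~\ref{thm:main}). The designer chooses $\lambda$. Sign spoofing may be permanent and does not slow the decay of $V$.

(b) The feedback circulates rapidly along level sets, and we show that this is unavoidable. A deterministic seeker that avoids overshoot on all the above costs under both signs must pass near every point of a level sphere before descending from it, even if it has memory and knows its position (Theorem~\ref{thm:converse}). For $n=1$ such a seeker cannot move, and no memoryless law is stabilizing for all these costs and both signs (Proposition~\ref{prop:scalar}).

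(c) We give two applications. The unicycle of \cite{AP}, turning at a high known rate, obeys the volume law under a two-term speed command (Proposition~\ref{prop:unicycle}). For arbitrary smooth sensor maps, including saturated and non-monotone ones, the feedback in (a) lets the cost rise only by an arbitrarily small amount on a given finite horizon (Proposition~\ref{prop:safe}).

Several ingredients are classical. The planar mechanism is that of the Prytz planimeter \cite{Foote}. Averaging over the level sets of a Hamiltonian is treated in \cite{FW}, and Hamiltonian flows with added contraction have been used for optimization when gradients and position are available \cite{OM}. We also use the expansion of flows in \cite{AS} and a minorization argument that is standard for random compositions of flows \cite{BH,AMM}. To our knowledge, the feedback, the volume law and the converse are new.

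Section~\ref{sec:prelim} fixes the model, and Section~\ref{sec:example} explains the mechanism on an example. The main results are in Section~\ref{sec:main} and the applications in Section~\ref{sec:apps}. Section~\ref{sec:proofs} contains all proofs, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
Smooth means $C^\infty$, and $e_1,\dots,e_n$ is the standard basis of $\R^n$. A vector field acts on functions by $Xw=\langle X,\nabla w\rangle$, and $[X,Y]=XY-YX$. We use
\[
S=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad r(\tau)=(\cos\tau,\sin\tau),\qquad a(\theta)=(\cos\theta,-\sin\theta),
\]
so that $r'=Sr$, $a'=-Sa$ and $(Sa)'=a$.

\subsection{Switched Seeking Systems}
\subsubsection{Model}
We study the plant
\begin{equation}\label{plant}
\dot x=B_qu,\qquad y=h_q(J(x)),\qquad x,u\in\R^n,
\end{equation}
where the mode $q$ takes values in a finite set $\mathcal Q$. The controller measures only $y$. It does not know $J$, $B_q$, $h_q$ or the current mode.

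\begin{asmp}\label{as:cost}
The cost $J$ is \emph{admissible}: it is smooth, radially unbounded, and has exactly one critical point $x^\star$. We write $J^\star=J(x^\star)$.\QEDB
\end{asmp}

\begin{asmp}\label{as:modes}
Each $B_q$ is invertible and each $h_q:\R\to\R$ is smooth. Every mode is either \emph{live}, meaning that $h_q'$ has no zeros, or \emph{blind}, meaning that $h_q$ is constant.\QEDB
\end{asmp}

Let $N_\sharp(s,t)$ be the number of switches in $[s,t]$, and let $L(s,t)$ be the time spent in live modes during $[s,t]$.

\begin{asmp}\label{as:switch}
There are $\eta_1,N_\circ,T_\circ\geq0$ and $\eta_2\in[0,1)$ such that, for all $0\leq s\leq t$,
\begin{subequations}
\begin{align}
N_\sharp(s,t)&\leq\eta_1(t-s)+N_\circ,\label{ADT}\\
(t-s)-L(s,t)&\leq\eta_2(t-s)+T_\circ.\label{AAT}
\end{align}
\end{subequations}
\QEDB
\end{asmp}

These are the constraints generated by the hybrid automaton of \cite[Sec.~3]{AP}, with one change: only blind modes count in \eqref{AAT}. The modes $y=J$ and $y=-J$ are both live. Switches leave $x$ and the controller's clocks unchanged, so we use ordinary time $t$. By \eqref{ADT}, decay in $t$ implies decay in the hybrid time $t+j$ of \cite{GST}.

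\subsubsection{Level Sets}
For $c\geq J^\star$ define
\[
\Sigma_c=\{J=c\},\qquad v(c)=\operatorname{vol}\{J\leq c\},\qquad V(x)=v(J(x)).
\]
The flow of $\nabla J/|\nabla J|^2$ identifies $\R^n\setminus\{x^\star\}$ with $\Sigma_c\times(J^\star,\infty)$ for any $c>J^\star$. Hence $\Sigma_c$ is a compact manifold, connected when $n\geq2$. The function $v$ is an increasing homeomorphism from $[J^\star,\infty)$ onto $[0,\infty)$. For $c>J^\star$ it is smooth, with $v'(c)=\int_{\Sigma_c}|\nabla J|^{-1}>0$.

Let $\mu_c$ be the probability measure on $\Sigma_c$ with surface density proportional to $|\nabla J|^{-1}$. For every smooth vector field $Z$, the divergence theorem gives
\begin{equation}\label{flux}
\mu_c(ZV)=\int_{\{J\leq c\}}\dv Z\,dx .
\end{equation}

\subsubsection{Stability Notions}
Parameters are tuned sequentially, as in \cite[Remark~5]{AP}. A statement holds \emph{after tuning} a list of parameters if it holds whenever the first is beyond a threshold, the second is beyond a threshold that depends on the first, and so on. Integer parameters are taken large and real ones small. Finitely many statements that hold after tuning hold simultaneously after tuning.

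\begin{definition}\label{def:law}
A feedback obeys the \emph{volume law with rate $\lambda>0$} if, for each compact $K\subset\R^n$ and each $\nu>0$, the following holds after tuning. For every switching signal satisfying Assumption~\ref{as:switch} with the given constants, and all initial values of the controller's clocks, every solution with $x(0)\in K$ satisfies
\begin{equation}\label{volumelaw}
\big|V(x(t))-e^{-\lambda L(0,t)}\,V(x(0))\big|\leq\nu\qquad\text{for all }t\geq0.
\end{equation}
\QEDB
\end{definition}

We call $x^\star$ \emph{semi-globally practically asymptotically stable} (SGPAS) if there is $\beta\in\mathcal{KL}$ with the following property. For each compact $K$ and $\nu>0$, after tuning, all solutions that start in $K$ at any time $t_0$ are complete and satisfy $|x(t)-x^\star|\leq\beta(|x(t_0)-x^\star|,t-t_0)+\nu$.

\section{Motivational Example}\label{sec:example}
This section is informal, and the proofs do not depend on it. Let $p$ be the measured signal as a function of the position in the plane. A typical Lie-bracket average has the form $P\nabla p$. It avoids ascent for all costs under both signs only if $P$ is skew-symmetric, and then it conserves the cost. We use this conservative motion as a dither and add a small push whose direction is set by the measurement:
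\begin{equation}\label{toy}
\dot x=\delta^{-2}S\nabla p(x)+\delta^{-1}a(p(x)).
\end{equation}

First let $p=\kappa|x|^2/2$, where $\kappa\neq0$ is an unknown sensor gain. Identify $\R^2$ with $\mathbb C$ and put $w=e^{-i\kappa t/\delta^2}x$. Then
\[
\dot w=\delta^{-1}e^{-i(\kappa t/\delta^{2}+p(w))}.
\]
This is the bounded ES law of \cite{SK14} with frequency $\kappa/\delta^2$. Its average is $\dot w=-\nabla p(w)/(2\kappa)=-w/2$. The gain cancels, together with its sign, because it scales both the signal and the dither frequency. The area $\pi|x|^2$ decays at unit rate.

Circular symmetry is not needed. For any $p$, solutions of \eqref{toy} satisfy
\[
\dot p=\delta\,\langle Sa(p),\dot x\rangle .
\]
This says that the far end of a rod from $x$ to $x+\delta^{-1}a(p)$ moves parallel to the rod. Such a rod is a Prytz planimeter. When $x$ traces a closed curve, the rod turns by about $\delta^2$ times the signed enclosed area \cite{Foote}. Thus $p$ falls on a counterclockwise revolution and rises on a clockwise one. The term $S\nabla p$ circulates counterclockwise exactly when $p$ increases outward. In both cases the state moves inward.

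Two difficulties remain. In a blind mode, \eqref{toy} drifts away at speed $1/\delta$. In dimension $n\geq3$, a planar section of a nonconvex level set may enclose points of higher cost, and the planimeter then moves the wrong way. The feedback below cancels the drift and averages over many sections.

\section{A Volume Law for Switched Lie-Bracket Systems}\label{sec:main}
All our feedbacks have the form
\begin{equation}\label{law}
u=\Big(\frac{2\sqrt{\omega p}}{\varepsilon}+2\omega\sigma\cos(\tau+\varphi+p)\Big)E\,r(\tau),\qquad
p=2+\tanh y,\qquad \dot\tau=\varepsilon^{-2},\qquad\dot\varphi=\gamma .
\end{equation}
Here $\varepsilon,\omega>0$ and $\gamma\geq0$ are constants. The matrix $E\in\R^{n\times2}$ and the scalar $\sigma$ follow a periodic, piecewise constant schedule. Thus $u$ depends only on the current measurement and on clocks. It is bounded, so all solutions are complete. In a fixed mode we regard $p$ as a function of $x$. The second-order average of \eqref{plant} and \eqref{law}, in the sense of \cite{AP}, is
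\begin{equation}\label{avg}
\dot{\bar x}=\omega M\big(SM^\top\nabla p(\bar x)+\sigma\,a(p(\bar x)+\varphi)\big),\qquad M=B_qE .
\end{equation}

\subsection{Main Result}
Let $n\geq2$, $m=n(n-1)/2$ and $\varphi\equiv0$. The schedule has integer parameters $T,N,k$ and a parameter $\delta>0$. Time is divided into slots of length $1/\omega$, which are of two kinds:
\begin{itemize}
\item a \emph{slide} $(i,j,\alpha)$, with $i<j$ and $|\alpha|\leq1$, uses $E=[e_i,\ \alpha e_j]$ and $\sigma=0$;
\item a \emph{probe} of sign $\pm$ uses $E=[e_1,\ e_2]$ and $\sigma=\pm\delta$.
\end{itemize}
In \eqref{avg}, a slide moves the state along a level set, and a probe runs the planimeter. The slots are grouped as follows.
\begin{enumerate}[(i)]
\item The \emph{loop} consists of $T$ positive probes, $T$ slides $(1,2,-1)$, $T$ negative probes, and $T$ more slides $(1,2,-1)$.
\item The \emph{path} of $\ba\in[-1,1]^{mN}$ consists of $mN$ slides. They run $N$ times through the pairs $i<j$ in a fixed order, with the entries of $\ba$ as amplitudes.
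\item The \emph{excursion} of $\ba$ is its path, then the loop, then the slides of the path in reverse order with negated amplitudes.
\item One \emph{period} contains one excursion for each of the $G=k^{mN}$ centers $\ba$ of the partition of $[-1,1]^{mN}$ into $G$ equal cubes.
\end{enumerate}
Given the desired rate $\lambda$, set
\begin{equation}\label{omega}
\omega=\frac{\lambda(mN+2T)}{T\delta^2},\qquad\text{so that the period is}\qquad\Delta=\frac{2TG\delta^2}{\lambda}.
\end{equation}

\begin{thm}\label{thm:main}
Let $n\geq2$ and $\lambda>0$, and let Assumptions \ref{as:cost}--\ref{as:switch} hold. With the above schedule and the parameters tuned in the order $(T,N,k,\delta,\varepsilon)$, the feedback \eqref{law} obeys the volume law with rate $\lambda$.\QEDB
\end{thm}

\begin{corollary}\label{cor:sgpas}
Under the volume law, $x^\star$ is SGPAS. If $J$ is also convex, then for each compact $K$ and $\nu>0$, after tuning, all solutions from $K$ satisfy
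\[
J(x(t))-J^\star\leq e^{-\lambda L(0,t)/n}\big(J(x(0))-J^\star\big)+\nu\qquad\text{for all }t\geq0.
\]
\QEDB
\end{corollary}

\begin{remark}
For the three sensor modes of \cite[Prop.~2]{AP}, Theorem~\ref{thm:main} removes the bound on the spoofing time and the convexity of the cost. It also replaces a sufficiently small blind fraction by any $\eta_2<1$. This range is the largest possible, since $\eta_2=1$ allows a blind mode to be active forever. On the other hand, \cite{AP} allows $C^{1,1}$ costs and state-dependent input vector fields, which we do not treat.\QEDB
\end{remark}

\begin{remark}
The tuning thresholds depend on $J$, the modes, the switching constants, $\lambda$, $K$ and $\nu$. In particular, $\eta_1$ is fixed before the tuning, so attacks that switch at the dither frequency, such as those in \cite{Teixeira}, are not covered. The schedule is very long, and we make no claim of efficiency. A much simpler one suffices in the plane (Section~\ref{sec:unicycle}).\QEDB
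\end{remark}

\subsection{Necessity of Circulation}
Consider now a single mode with $y=J$ or $y=-J$. A \emph{seeker} is a deterministic rule, depending on tuning parameters, that assigns a continuous trajectory $x:[0,\infty)\to\R^n$ to each such field $y(\cdot)$ and initial point $x_0$. We require only causality: if two fields agree on an open set containing $x_0$, then their trajectories agree until they first leave that set. A seeker may have memory, know its position, and measure derivatives of $y$.

A seeker is \emph{sign-safe} if, for every admissible $J$, either sign, every $x_0$ and all $H,\nu>0$, after tuning we have $J(x(t))\leq J(x_0)+\nu$ on $[0,H]$. The feedback of Theorem~\ref{thm:main} is sign-safe.

\begin{thm}\label{thm:converse}
Consider a sign-safe seeker and the field $y=J$, with $J$ admissible. Let $x_0\neq x^\star$, $c=J(x_0)$ and $H,\nu>0$.
\begin{enumerate}[(a)]
\item If $n=1$, then after tuning $|x(t)-x_0|\leq\nu$ for all $t\in[0,H]$.
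\item Let $n\geq2$, and let $\Sigma_c$ be diffeomorphic to a sphere. After tuning, if $J(x(t))\leq c-\nu$ for some $t\leq H$, then every point of $\Sigma_c$ is within distance $\nu$ of $x([0,t])$.\QEDB
\end{enumerate}
\end{thm}

The hypothesis on $\Sigma_c$ is automatic if $n=2$, and it follows from the Morse lemma if $\nabla^2J(x^\star)$ is nonsingular.

\begin{remark}
Under the volume law, the cost drops by a definite amount in any positive time. By Theorem~\ref{thm:converse}, the tuned trajectories then sweep the initial level sphere in arbitrarily short times, so they do not converge uniformly to any continuous curve. Hence the volume law cannot be obtained from closeness of solutions to one fixed Lie-bracket system, of whatever order. It is $V(x(t))$ that has a limit.\QEDB
\end{remark}

For memoryless laws on the line, allowing overshoot does not help.

\begin{prop}\label{prop:scalar}
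Let $n=1$ and $\dot x=u$. No tunable family of feedbacks $u=F(y,t)$ renders $x^\star$ SGPAS for every admissible $J$ under both $y=J$ and $y=-J$.\QEDB
\end{prop}

\section{Applications to Resilient Source Seeking and Optimization}\label{sec:apps}
\subsection{Nonholonomic Source Seeking under Permanent Spoofing}\label{sec:unicycle}
Consider the unicycle of \cite[Sec.~3]{AP}. It moves with a commanded forward speed $\mathsf v$, and its heading turns at a constant rate. We take this rate to be $\varepsilon^{-2}$, so that $\dot x=\mathsf v\,B\,r(\tau+\tau_0)$ with $B=\operatorname{diag}(1,\pm1)$ and an unknown offset $\tau_0$. We command
\begin{equation}\label{speed}
\mathsf v=\frac{2\sqrt{\lambda p}}{\varepsilon\delta}+\frac{2\lambda}{\delta}\cos(\tau+\varphi+p),\qquad
p=2+\tanh y,\qquad\dot\tau=\varepsilon^{-2},\qquad\dot\varphi=\lambda\delta^{-4/3}.
\end{equation}
The first term is a cruising speed that depends on the signal, and it makes the vehicle's small circles drift along level curves. The second term is the usual bounded dither, slightly detuned from the turning rate. The detuning keeps the vehicle in place in blind modes.

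Replacing $(\tau,\varphi)$ by $(\tau+\tau_0,\varphi-\tau_0)$ absorbs the offset into the initial values of the clocks. The closed loop is then \eqref{plant} and \eqref{law} with the constant data
\begin{equation}\label{planar}
E=I,\qquad\omega=\lambda\delta^{-2},\qquad\sigma=\delta,\qquad\gamma=\lambda\delta^{-4/3}.
\end{equation}

\begin{prop}\label{prop:unicycle}
Let $n=2$ and $\lambda>0$, and let Assumptions \ref{as:cost}--\ref{as:switch} hold. With the data \eqref{planar} and the parameters tuned in the order $(\delta,\varepsilon)$, the feedback \eqref{law} obeys the volume law with rate $\lambda$. In particular, \eqref{speed} renders the source position SGPAS for the unicycle, uniformly in its initial heading.\QEDB
\end{prop}

\subsection{Arbitrary Smooth Sensor Maps}
An attacker may also saturate the signal or fold it, as in $y=\sin J$. We do not claim convergence in this case. On a finite horizon, however, such an attack cannot push the state outward.

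\begin{prop}\label{prop:safe}
Let $n\geq2$, and let Assumption~\ref{as:cost} and \eqref{ADT} hold. Let the $B_q$ be invertible and the $h_q$ be arbitrary smooth functions. Use the feedback of Theorem~\ref{thm:main}. For each compact $K$ and all $H,\nu>0$, after tuning, every solution with $x(0)\in K$ satisfies $V(x(t))\leq V(x(0))+\nu$ on $[0,H]$.\QEDB
\end{prop}

\section{Analysis and Proofs}\label{sec:proofs}
\subsection{Reduction to One Mode}
We first justify \eqref{avg}. The following is an instance of Lie-bracket averaging \cite{Durr,AP}, and we include the short computation.

\begin{lemma}\label{lem:avg}
Fix a mode, all parameters except $\varepsilon$, and a compact set $K$. Suppose that all solutions of \eqref{avg} with $\bar x(t_0)\in K$ remain in one compact set on $[t_0,t_0+1]$, for all initial values of the clocks. Then the solutions of \eqref{plant} and \eqref{law} with $x(t_0)=\bar x(t_0)$ satisfy $|x-\bar x|=O(\varepsilon)$ on $[t_0,t_0+1]$, uniformly in the initial data.\QEDB
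\end{lemma}

\noindent\textbf{Proof:} On an interval where $(E,\sigma)$ is constant, put $\hat x=x+2\varepsilon\sqrt{\omega p}\,MSr(\tau)$. Since $S^2=-I$, the terms of order $1/\varepsilon$ in $\dot{\hat x}$ cancel. On compact sets we obtain
\[
\dot{\hat x}=2\omega\langle\nabla p,Mr\rangle MSr+2\omega\sigma\cos(\tau+\varphi+p)Mr+O(\varepsilon),
\]
where $p$ and $\nabla p$ may be evaluated at $\hat x$. The mean of $rr^\top$ over $\tau$ is $I/2$, and the mean of $2\cos(\tau+\theta)r(\tau)$ is $a(\theta)$. So the mean of the right-hand side is the vector field of \eqref{avg}. First-order periodic averaging \cite[Ch.~2]{SVM} gives the estimate on this interval. The number of such intervals in $[t_0,t_0+1]$ is bounded independently of $\varepsilon$.\QEDA

\medskip
Let $\lambda_q=\lambda$ in live modes and $\lambda_q=0$ in blind modes.

\begin{lemma}\label{lem:concat}
Suppose that for each mode $q$ and all $R,\rho>0$, after tuning the parameters other than $\varepsilon$, every solution of \eqref{avg} in mode $q$ with $V(\bar x(t_0))\leq R$ satisfies
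\begin{equation}\label{onemode}
\big|V(\bar x(t))-e^{-\lambda_q(t-t_0)}V(\bar x(t_0))\big|\leq\rho,\qquad t\in[t_0,t_0+1],
\end{equation}
for all initial values of the clocks. Then the feedback obeys the volume law.\QEDB
\end{lemma}

\noindent\textbf{Proof:} Given $K$ and $\nu$, let
\[
R=\max_KV+\nu,\qquad
\Gamma=\frac{(\eta_1+N_\circ+2)\,e^{\lambda T_\circ}}{1-e^{-\lambda(1-\eta_2)}},\qquad
\rho=\frac{\nu}{2\Gamma}.
\]
There are finitely many modes, and $V$ is uniformly continuous on compact sets. By Lemma~\ref{lem:avg}, after tuning, the true solutions satisfy \eqref{onemode} with $2\rho$ in every mode.

Divide $[0,t]$ at the switching times and at the integers, obtaining $0=t_0<\dots<t_l=t$. If $V(x(t_i))\leq R$ for all $i<l$, then applying the estimate on each piece gives
\[
\big|V(x(t))-e^{-\lambda L(0,t)}V(x(0))\big|\leq2\rho\sum_{i=1}^{l}e^{-\lambda L(t_i,t)}.
\]
For each integer $j\geq0$, the interval $(t-j-1,t-j]$ contains at most $\eta_1+N_\circ+2$ of the points $t_i$, by \eqref{ADT}. For these points $L(t_i,t)\geq(1-\eta_2)j-T_\circ$, by \eqref{AAT}. The sum is therefore at most $\Gamma$. This gives \eqref{volumelaw} at time $t$, and in particular $V(x(t))\leq R$. Induction on $l$ completes the proof.\QEDA

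\medskip
In a fixed mode, the substitution $\bar x=B_q\tilde x$ turns \eqref{avg} into the same system with $B_q=I$ and the admissible cost $J\circ B_q$. It divides $V$ by the constant $|\det B_q|$. We therefore take $B_q=I$ when proving \eqref{onemode}. Wherever $c>J^\star$ and $h_q'(c)\neq0$, we have
\begin{equation}\label{kappa}
\nabla V=\kappa(c)\nabla p\quad\text{on }\Sigma_c,\qquad\kappa(c)=\frac{v'(c)}{(\tanh\circ\, h_q)'(c)}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}
Fix a mode. In Steps 1--3, $h_q$ may be any smooth function. Define
\[
X_{ij}=(\partial_ip)\,e_j-(\partial_jp)\,e_i,\qquad X=X_{12},\qquad Y=(a(p),0,\dots,0).
\]
Under \eqref{avg}, a slide $(i,j,\alpha)$ applies the time-one flow of $\alpha X_{ij}$, and a probe applies the time-one flow of $X\pm\delta Y$. Each $X_{ij}$ is divergence-free and annihilates $J$. Its flow is therefore complete and preserves $J$, Lebesgue measure and every $\mu_c$. Let $\phi_s$ be the flow of $X$.

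\medskip\noindent
\textsl{Step 1: The loop is close to the identity and has a known flux.}

\begin{lemma}\label{lem:loop}
The map $\Psi$ generated by the loop satisfies $\Psi(x)=x+\delta^2Z_T(x)+O(\delta^3)$ uniformly on compact sets, where $Z_T$ is a smooth vector field independent of $\delta$. If $c>J^\star$ and $h_q'(c)\neq0$, then
\begin{equation}\label{loopflux}
\big|\mu_c(Z_TV)+2Tv(c)\big|\leq|\kappa(c)|\max_{x\in\Sigma_c}|x|^2 .
\end{equation}
\QEDB
\end{lemma}

\noindent\textbf{Proof:} Let $Y_s=(D\phi_s)^{-1}\,Y\circ\phi_s$. Following $X+\sigma Y$ for time $T$ and then applying $\phi_{-T}$ gives the time-$T$ map $\Theta_\sigma$ of $z'=\sigma Y_s(z)$. For smooth $w$, iterating the integral equation gives
\[
w\circ\Theta_\sigma=w+\sigma Aw+\sigma^2Qw+O(\sigma^3),\qquad
A=\int_0^TY_s\,ds,\qquad Q=\iint Y_{s_1}Y_{s_2}\,ds_1ds_2 .
\]
Here and below, double integrals are over $0<s_1<s_2<T$. Since $\Psi=\Theta_{-\delta}\circ\Theta_\delta$, the first-order terms cancel. The second-order term is
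\[
Z_T=2Q-A^2=\iint[Y_{s_1},Y_{s_2}]\,ds_1ds_2 .
\]

For any vector fields $U$ and $W$, the fields $[U,W]$ and $(\dv W)U-(\dv U)W$ have the same divergence, namely $U(\dv W)-W(\dv U)$. By \eqref{flux}, we may replace the first by the second when computing $\mu_c(Z_TV)$.

Let $g=(\partial_1p,\partial_2p)$ and $g_s=g\circ\phi_s$, and abbreviate $a=a(p)$. Since $\phi_s$ preserves $p$ and Lebesgue measure,
\[
Y_sp=\langle a,g_s\rangle,\qquad\dv Y_s=(\dv Y)\circ\phi_s=-\langle Sa,g_s\rangle .
\]
The pair $(a,Sa)$ is a positively oriented orthonormal basis of $\R^2$. Hence
\[
(\dv Y_{s_2})\,Y_{s_1}p-(\dv Y_{s_1})\,Y_{s_2}p=-\det(g_{s_1},g_{s_2}).
\]
Let $\xi_s\in\R^2$ be the first two coordinates of $\phi_s(x)$. Then $\xi_s'=Sg_s$, so
\[
\iint\det(g_{s_1},g_{s_2})\,ds_1ds_2=\int_0^T\det(\xi_s-\xi_0,\xi_s')\,ds=\int_0^T\langle\xi_s,g_s\rangle\,ds-\det(\xi_0,\xi_T).
\]
Apply \eqref{flux} to the field $(x_1,x_2,0,\dots,0)$, whose divergence is $2$. By \eqref{kappa} and the invariance of $\mu_c$, this gives $\kappa(c)\,\mu_c(\langle\xi_s,g_s\rangle)=2v(c)$ for every $s$. Therefore
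\[
\mu_c(Z_TV)=-2Tv(c)+\kappa(c)\,\mu_c\big(\det(\xi_0,\xi_T)\big),
\]
which implies \eqref{loopflux}.\QEDA

\medskip\noindent
\textsl{Step 2: The paths sample each level set uniformly.}
Let $\Xi_{\ba}$ be the map generated by the path of $\ba$. Call $I\subset(J^\star,\infty)$ \emph{regular} if it is a compact interval on which $h_q'\neq0$.

\begin{lemma}\label{lem:mix}
Let $I$ be regular, and let $f$ be continuous on $J^{-1}(I)$. After tuning $(N,k)$,
\[
\Big|\frac1G\sum_{\ba}f(\Xi_{\ba}x)-\mu_{J(x)}(f)\Big|\leq1\qquad\text{for all }x\in J^{-1}(I),
\]
where the sum runs over the $G$ centers used in one period.\QEDB
\end{lemma}

\noindent\textbf{Proof:} Let $P$ be the Markov kernel of one pass through the $m$ pairs, with independent amplitudes uniform in $[-1,1]$. Then $P^Nf(x)$ is the mean of $f(\Xi_{\ba}x)$ over $\ba\in[-1,1]^{mN}$. For fixed $N$, the sum in the lemma is a Riemann sum for this mean. It converges as $k\to\infty$, uniformly in $x$. It remains to show that $P^Nf(x)\to\mu_{J(x)}(f)$ uniformly.

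Fix $c\in I$ and $x\in\Sigma_c$. Since $\nabla p(x)\neq0$, the vectors $X_{ij}(x)$ span the tangent space of $\Sigma_c$. So the endpoint of one pass is, as a function of the amplitudes, a submersion at zero. Select $n-1$ amplitudes in which it is a local diffeomorphism. Apply the inverse function theorem, with the other amplitudes and the starting point as parameters, and integrate over the other amplitudes. This yields a neighborhood $U$ of $x$ in $\Sigma_c$ and $b>0$ such that
\[
P(x',\cdot)\geq b\,\mu_c(\cdot\cap U)\qquad\text{for all }x'\in U.
\]

Cover $\Sigma_c$ by finitely many such sets $U_1,\dots,U_l$. Since $\Sigma_c$ is connected, any two are joined by a chain of $l$ of them, with repetitions allowed, in which consecutive sets overlap. The overlaps have positive measure. Hence $P^l(x',\cdot)\geq b'\mu_c$ for some $b'>0$ and all $x'\in\Sigma_c$. Thus $P^l$ contracts oscillations on $\Sigma_c$ by the factor $1-b'$.

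The oscillation of $P^Nf$ on $\Sigma_c$ therefore decreases to zero as $N\to\infty$. It is continuous in $c$, so by Dini's theorem it tends to zero uniformly on $I$. Finally, $\mu_c(P^Nf)=\mu_c(f)$ by invariance.\QEDA

\medskip\noindent
\textsl{Step 3: The period map.}
Let $\mathcal R$ be the map of \eqref{avg} over one period, starting at the beginning of the schedule.

\begin{lemma}\label{lem:period}
Let $I$ be regular and $\rho>0$. After tuning $(T,N,k,\delta)$,
\begin{equation}\label{periodmap}
\big|V(\mathcal Rx)-(1-\lambda\Delta)V(x)\big|\leq\lambda\Delta\rho\qquad\text{for all }x\in J^{-1}(I).
\end{equation}
\QEDB
\end{lemma}

\noindent\textbf{Proof:} The excursion of $\ba$ generates the map $\Xi_{\ba}^{-1}\circ\Psi\circ\Xi_{\ba}$, and $\Xi_{\ba}$ preserves $V$. By Lemma~\ref{lem:loop}, the excursion moves $x$ by $O(\delta^2)$ and changes $V$ by $\delta^2(Z_TV)(\Xi_{\ba}x)+O(\delta^3)$. All excursions of one period thus start within $O(\delta^2)$ of the same point, and
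\[
V(\mathcal Rx)-V(x)=\delta^2\sum_{\ba}(Z_TV)(\Xi_{\ba}x)+O(\delta^3),
\]
with constants that depend on $(T,N,k)$.

Let $C$ be the maximum over $I$ of the right-hand side of \eqref{loopflux}. It does not depend on $T$. Given $T$, apply Lemma~\ref{lem:mix} to $f=Z_TV$, and then take $\delta$ so small that the remainder is at most $G\delta^2$. Since $2TG\delta^2=\lambda\Delta$ by \eqref{omega}, the left-hand side of \eqref{periodmap} is at most
\[
G\delta^2(C+2)=\lambda\Delta\,\frac{C+2}{2T}.
\]
It suffices to take $T\geq(C+2)/(2\rho)$.\QEDA

\medskip
We record two more facts, for fixed $(T,N,k)$.
\begin{enumerate}[(F1)]
\item The cost is constant during slides, and $\dot J=\pm\omega\delta\,YJ$ during probes. Hence, for solutions starting in a compact set, $J$ varies by $O(\delta)$ over any time interval of length $\Delta$. The variation of $V$ therefore tends to zero uniformly as $\delta\to0$.
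\item If a solution spends a whole period in an open set on which $p$ is constant, it returns to its starting point. Indeed, there all $X_{ij}$ vanish and $Y$ is constant, so the positive and negative probes cancel.
\end{enumerate}

\noindent
\textsl{Step 4: The one-mode estimate.}
In a blind mode, \eqref{onemode} follows from (F1) and (F2). In a live mode, let $0<\rho<1/2$ and apply Lemma~\ref{lem:period} to $I=v^{-1}([\rho,R+1])$. Take $\delta$ so small that $\lambda\Delta<1$, and that $V$ varies by less than $\rho$ within time $\Delta$ of any point with $V\leq R+1$. Let $V_0,V_1,\dots$ be the values of $V(\bar x)$ at the successive beginnings of periods after $t_0$. Then $V_0\leq R+1$.

If $\rho\leq V_i\leq R+1$, then \eqref{periodmap} gives $V_{i+1}\leq V_i$. If $V_i<\rho$, then $V_{i+1}<2\rho$. So the sequence stays below $R+1$, and once it is below $2\rho$ it remains there.

Up to and including the first index with $V_i<\rho$, summing \eqref{periodmap} gives
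\[
|V_i-(1-\lambda\Delta)^iV_0|\leq\rho .
\]
From that index on, both $V_i$ and $(1-\lambda\Delta)^iV_0$ lie in $[0,2\rho]$. Hence they differ by at most $2\rho$ for every $i$.

As $\delta\to0$, we have $(1-\lambda\Delta)^i-e^{-\lambda i\Delta}\to0$ uniformly in $i$. By (F1), the contribution of the incomplete periods at both ends also tends to zero. This proves \eqref{onemode} with $3\rho$ in place of $\rho$. Since $\rho$ is arbitrary, Lemma~\ref{lem:concat} gives the theorem.\QEDA

\medskip\noindent
\textbf{Proof of Corollary~\ref{cor:sgpas}:} The function $V$ is continuous, radially unbounded, and vanishes only at $x^\star$. It is therefore bounded above and below by class-$\mathcal K_\infty$ functions of $|x-x^\star|$. Together with \eqref{volumelaw} and $L(0,t)\geq(1-\eta_2)t-T_\circ$, this gives SGPAS. The initial time is irrelevant because the initial values of the clocks are arbitrary.

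Let $J$ be convex and $\theta\in(0,1]$. The image of $\{J\leq c\}$ under the homothety with center $x^\star$ and ratio $\theta$ lies in $\{J\leq J^\star+\theta(c-J^\star)\}$. So $\theta^nv(c)\leq v(J^\star+\theta(c-J^\star))$. Take $c=J(x(0))$ and $\theta=e^{-\lambda L(0,t)/n}$. The bound follows from \eqref{volumelaw} and the uniform continuity of $v^{-1}$ on bounded sets.\QEDA

\subsection{Proof of Theorem~\ref{thm:converse}}
(a) Choose $0<b\leq\nu$ such that $J'\neq0$ on $[x_0-b,x_0+b]$. There $-J$ has a nonvanishing derivative, so it extends to an admissible cost $\tilde J$. The fields $J$ and $-\tilde J$ agree on this interval, so their trajectories agree until they reach an endpoint. At one endpoint $J$ exceeds $J(x_0)$, and at the other $\tilde J$ exceeds $\tilde J(x_0)$. After tuning, sign-safety for these two fields excludes both events on $[0,H]$.

\medskip
(b) Finitely many open balls of radius $\nu/2$, centered at points of $\Sigma_c\setminus\{x_0\}$, cover $\Sigma_c$. Let $O$ be one of them, with center $\zeta$. It suffices to show that, after tuning, the trajectory enters $O$ by time $t$.

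The set $\Sigma_c\setminus\{\zeta\}$ is diffeomorphic to $\R^{n-1}$. For small $b\in(0,\nu)$, the flow of $\nabla J/|\nabla J|^2$ therefore gives an open embedding
\[
\Lambda:\R^{n-1}\times(-2b,2b)\to\R^n,\qquad J(\Lambda(w,s))=c+s,\qquad\Lambda(0,0)=x_0,
\]
with $\Lambda(w,0)\to\zeta$ as $|w|\to\infty$. Take $b$ small and $\varrho$ large, so that $\Lambda(w,s)\in O$ whenever $|w|=\varrho$ and $|s|\leq b$. Let $D=\{|w|<\varrho,\ |s|<b\}$.

The half-turn $(w_1,w_2,\dots,w_{n-1},s)\mapsto(-w_1,w_2,\dots,w_{n-1},-s)$ extends from $\overline D$ to a compactly supported diffeomorphism of $\R^{n-1}\times(-2b,2b)$. To see this, identify $(-2b,2b)$ with $\R$ by an odd diffeomorphism. Then rotate the $(w_1,s)$-plane by an angle that depends smoothly on the distance to the origin, equal to $\pi$ on a large ball and to zero outside a larger one.

Transport this map by $\Lambda$ and extend it by the identity, obtaining a compactly supported diffeomorphism $\Phi$ of $\R^n$. The cost $\tilde J=J\circ\Phi-2c$ is admissible. On $\Lambda(\overline D)$ it equals $(c-s)-2c=-J$. The fields $J$ and $-\tilde J$ thus generate the same trajectory until it leaves $\Lambda(D)$.

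Since $J(x(t))\leq c-\nu<c-b$, the trajectory leaves $\Lambda(D)$ by time $t$. An exit through $s=b$ raises $J$ by $b$, and an exit through $s=-b$ raises $\tilde J$ by $b$. After tuning, sign-safety with tolerance $b/2$ excludes both. The exit therefore occurs at $|w|=\varrho$, which lies in $O$.\QEDA

\subsection{Proofs of Propositions \ref{prop:scalar}--\ref{prop:safe}}
\noindent\textbf{Proof of Proposition~\ref{prop:scalar}:} Suppose that such a family exists. Let $\beta$ be its $\mathcal{KL}$ bound for $y=J_1(x)=x^2$, and let $R=\beta(1,0)+2$. After tuning, no solution for this field that starts from $x=1$, at any time, reaches $R$.

Choose an admissible $J_2$ with $J_2(x)=-x^2$ on $[1,R]$. Its minimizer is larger than $R$. So, after tuning, a solution for $y=-J_2$ that starts from $x=1$ reaches $R$. Consider its segment from the last visit to $1$ before it first reaches $R$. This segment lies in $[1,R]$, where $-J_2=J_1$. Since the feedback is memoryless, the segment is also a solution for $y=J_1$, which is a contradiction.\QEDA

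\medskip\noindent
\textbf{Proof of Proposition~\ref{prop:unicycle}:} We verify \eqref{onemode}, and write $x$ for the state of \eqref{avg}. Let $a=a(p+\varphi)$, $X=S\nabla p$ and $Y=a$. Along solutions, functions of $(x,\varphi)$ evolve according to
\[
\frac1\lambda\frac{d}{dt}=\mathcal D:=\delta^{-2}X+\delta^{-1}Y+\delta^{-4/3}\partial_\varphi .
\]
In a blind mode, $X=0$ and $p$ is constant. Then $x-\delta^{1/3}Sa$ is constant along solutions. The state moves by at most $2\delta^{1/3}$, and \eqref{onemode} follows.

In a live mode, each $\Sigma_c$ with $c>J^\star$ is a periodic orbit of $X$. Its period is $\Pi=|\kappa(c)|$, and $\mu_c$ is the time average along it. For smooth $f(x,\varphi)$ and $x\neq x^\star$, let $\bar f=\mu_{J(x)}(f(\cdot,\varphi))$ and
\[
\mathcal If(x,\varphi)=\frac1\Pi\int_0^\Pi s\,(f-\bar f)(\phi_s(x),\varphi)\,ds,
\]
where $\phi_s$ is the flow of $X$. These functions are smooth, and integration by parts gives $X\mathcal If=f-\bar f$.

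Let $0<\rho<1/8$. Choose a smooth $\psi$ with $\psi=0$ on $[0,\rho]$, $0\leq\psi'\leq1$, and $\psi'=1$ on $[2\rho,\infty)$. Then
\begin{equation}\label{cutoff}
|\psi(V)-V|\leq2\rho,\qquad|\psi'(V)V-\psi(V)|\leq2\rho .
\end{equation}
Let $W_0=\psi(V)$. By \eqref{kappa}, $\nabla W_0=\chi\nabla p$ with $\chi=\psi'(V)\kappa$. Let $z$ be the mean of $x$ over its level curve. We regard $\chi$ and $z$ as functions of $p$, and define
\[
W_1=-\chi\,\langle Sa,x-z\rangle .
\]
Since $Xp=0$, we have $XW_1=-\chi\langle Sa,S\nabla p\rangle=-YW_0$. Also $\overline{\partial_\varphi W_1}=0$, because $x-z$ has zero mean.

Using $\langle Sa,a\rangle=0$ and $(Sa)'=a$, and writing a subscript $p$ for the derivative in $p$, we find
\[
YW_1=\langle a,\nabla p\rangle\big(\chi\langle Sa,z_p\rangle-\langle\chi_pSa+\chi a,\,x-z\rangle\big).
\]
For constant vectors $b$ and $b'$, formula \eqref{flux} gives
\[
\mu_c(\langle b,\nabla p\rangle)=0,\qquad
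\mu_c\big(\langle b,\nabla p\rangle\langle b',x\rangle\big)=\langle b,b'\rangle\,\frac{v(c)}{\kappa(c)} .
\]
On a level curve, every vector in the expression for $YW_1$ other than $x$ and $\nabla p$ is constant. Hence
\[
\overline{YW_1}=-\langle\chi_pSa+\chi a,a\rangle\frac V\kappa=-\psi'(V)V .
\]

Now define
\[
W=W_0+\delta W_1-\delta^{5/3}\,\mathcal I(\partial_\varphi W_1)-\delta^2\,\mathcal I(YW_1).
\]
Every term vanishes where $V<\rho$. So $W$ is smooth on $\R^2\times\R$, and it is periodic in $\varphi$. In $\mathcal DW$ we have $XW_0=\partial_\varphi W_0=0$. The terms of order $\delta^{-1}$ are $YW_0+XW_1=0$, and those of order $\delta^{-1/3}$ sum to $\overline{\partial_\varphi W_1}=0$. The terms of order one sum to $\overline{YW_1}$. All remaining terms have order $\delta^{1/3}$, $\delta^{2/3}$ or $\delta$. Thus, on $\{V\leq R+1\}$,
\[
\mathcal DW=-\psi'(V)V+O(\delta^{1/3}),\qquad W=\psi(V)+O(\delta).
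\]
By \eqref{cutoff}, both $|\mathcal DW+W|$ and $|W-V|$ are at most $2\rho+O(\delta^{1/3})$ there. For small $\delta$, variation of constants gives \eqref{onemode} with $7\rho$ in place of $\rho$, as long as $V\leq R+1$. Since $7\rho<1$, the solution never leaves this set. Lemma~\ref{lem:concat} and Corollary~\ref{cor:sgpas} complete the proof.\QEDA

\medskip\noindent
\textbf{Proof of Proposition~\ref{prop:safe}:} Fix a mode and $R,\rho>0$. The levels near which $h_q'$ either has no zeros or vanishes identically form an open dense set. So we can choose finitely many nondegenerate compact intervals $I_j\subset(J^\star,\infty)$ with two properties. Each $I_j$ is regular or has a neighborhood on which $h_q$ is constant. Each interval $(w,w+\rho)$ with $0\leq w\leq R+\rho$ contains some $v(I_j)$.

After tuning, $V(\mathcal Rx)\leq V(x)$ on every $J^{-1}(I_j)$. For regular $I_j$, this is Lemma~\ref{lem:period} with tolerance $\min v(I_j)$. For the other intervals it follows from (F1) and (F2). By (F1), we may also assume that on $\{V\leq R+3\rho\}$ the variation of $V$ within one period is less than $\rho$ and less than the length of every $v(I_j)$.

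Let $V(\bar x(t_0))\leq R$, and define $V_0,V_1,\dots$ as in Step 4. Choose $j$ with $v(I_j)\subset(V_0,V_0+\rho)$. The sequence $V_i$ cannot jump over $v(I_j)$, and it does not increase from a point of $v(I_j)$. So it stays below $V_0+\rho$. Including the incomplete periods, we get $V(\bar x(t))\leq V(\bar x(t_0))+3\rho$ for all $t\geq t_0$.

By Lemma~\ref{lem:avg}, the true solutions satisfy the same bound with $4\rho$ on intervals of length at most one without switches. The interval $[0,H]$ splits into at most $l=(\eta_1+1)H+N_\circ+1$ such intervals. Taking $R=\max_KV+\nu$ and $\rho=\nu/(4l)$ in every mode gives the result.\QEDA

\section{Conclusions}\label{sec:concl}
For switched integrator plants in dimension $n\geq2$ and smooth, radially unbounded costs with a single critical point, a memoryless Lie-bracket law can be made indifferent to the sign of its sensor. The volume of the sublevel set then decays at a chosen rate, up to an arbitrarily small error, and only blind modes slow it down. The law pays for this by circulating along level sets, and Theorem~\ref{thm:converse} shows that no sign-safe seeker can avoid that cost. We have not optimized the gains or tested the laws numerically. Open problems include finding short schedules for $n\geq3$, determining the least path length compatible with sign-safety, and treating state-dependent input vector fields.

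\begin{thebibliography}{99}
\bibitem{AP} M.~Abdelgalil and J.~I. Poveda. On Lie-bracket averaging for a class of hybrid dynamical systems with applications to model-free control and optimization. arXiv:2308.15732, 2023.
\bibitem{AP2} M.~Abdelgalil and J.~I. Poveda. Hybrid minimum-seeking in synergistic Lyapunov functions: Robust global stabilization under unknown control directions. arXiv:2408.04882, 2024.
\bibitem{AMM} A.~Agazzi, J.~C. Mattingly, and O.~Melikechi. Random splitting of fluid models: Unique ergodicity and convergence. \emph{Communications in Mathematical Physics}, 401, 2023.
\bibitem{AS} A.~A. Agrachev and Yu.~L. Sachkov. \emph{Control Theory from the Geometric Viewpoint}. Springer, 2004.
\bibitem{BH} Y.~Bakhtin and T.~Hurth. Invariant densities for dynamical systems with random switching. \emph{Nonlinearity}, 25, 2012.
\bibitem{Dibo} A.~L. Dibo and T.~R. Oliveira. Extremum seeking feedback under unknown Hessian signs. \emph{IEEE Transactions on Automatic Control}, 2024.
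\bibitem{Durr} H.-B. D\"urr, M.~S. Stankovi\'c, C.~Ebenbauer, and K.~H. Johansson. Lie bracket approximation of extremum seeking systems. \emph{Automatica}, 49:1538--1552, 2013.
\bibitem{Foote} R.~L. Foote. Geometry of the Prytz planimeter. \emph{Reports on Mathematical Physics}, 42, 1998.
\bibitem{FW} M.~I. Freidlin and A.~D. Wentzell. \emph{Random Perturbations of Dynamical Systems}. Springer, 3rd edition, 2012.
\bibitem{Galarza} F.~Galarza-Jimenez, J.~I. Poveda, G.~Bianchin, and E.~Dall'Anese. Extremum seeking under persistent gradient deception: A switching systems approach. \emph{IEEE Control Systems Letters}, 6, 2022.
\bibitem{Ghaffari} A.~Ghaffari, M.~Krsti\'c, and D.~Ne\v{s}i\'c. Multivariable Newton-based extremum seeking. \emph{Automatica}, 48, 2012.
\bibitem{GST} R.~Goebel, R.~G. Sanfelice, and A.~R. Teel. \emph{Hybrid Dynamical Systems: Modeling, Stability, and Robustness}. Princeton University Press, 2012.
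\bibitem{GE} V.~Grushkovskaya and S.~A. Eisa. Extremum seeking with exponential convergence via high-order Lie bracket approximations. arXiv:2605.23029, 2026.
\bibitem{KW} M.~Krsti\'c and H.-H. Wang. Stability of extremum seeking feedback for general nonlinear dynamic systems. \emph{Automatica}, 36, 2000.
\bibitem{Labar22} C.~Labar, C.~Ebenbauer, and L.~Marconi. Extremum seeking with intermittent measurements: A Lie-brackets approach. \emph{IEEE Transactions on Automatic Control}, 67:6968--6974, 2022.
\bibitem{Labar19} C.~Labar, E.~Garone, M.~Kinnaert, and C.~Ebenbauer. Newton-based extremum seeking: A second-order Lie bracket approximation approach. \emph{Automatica}, 105, 2019.
\bibitem{OM} B.~O'Donoghue and C.~J. Maddison. Hamiltonian descent for composite objectives. In \emph{Advances in Neural Information Processing Systems}, 2019.
\bibitem{SVM} J.~A. Sanders, F.~Verhulst, and J.~Murdock. \emph{Averaging Methods in Nonlinear Dynamical Systems}. Springer, 2nd edition, 2007.
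\bibitem{SK13} A.~Scheinker and M.~Krsti\'c. Minimum-seeking for CLFs: Universal semiglobally stabilizing feedback under unknown control directions. \emph{IEEE Transactions on Automatic Control}, 58, 2013.
\bibitem{SK14} A.~Scheinker and M.~Krsti\'c. Extremum seeking with bounded update rates. \emph{Systems \& Control Letters}, 63, 2014.
\bibitem{Teixeira} F.~S.~B. Teixeira, P.~H.~S. Coutinho, T.~R. Oliveira, and M.~Krsti\'c. Resilient extremum seeking control for cyber-physical systems under denial-of-service attacks. arXiv:2609.14192, 2026.
\bibitem{Todorovski} V.~Todorovski and M.~Krsti\'c. Newton nonholonomic source seeking for distance-dependent maps. \emph{IEEE Transactions on Automatic Control}, 2025.
\end{thebibliography}

\end{document}
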